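\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{{\rm E}}
\newcommand{\A}{\mathcal A}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\op}{{\rm op}}
\newcommand{\ep}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title[CONVERSE OF THE QUATERNION RESOLVENT LEMMA]{On the converse of the resolvent lemma for random quaternion matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Yin, Bai and Hu derived the semicircular law for quaternion Wigner matrices from the fact that the diagonal $2\times2$ blocks of the resolvent are scalar. We determine how far this fact extends. Consider an $n\times n$ Hermitian array of independent centred $d\times d$ blocks with $\E x_{jk}x_{jk}^*=I$ for $j\ne k$. For $n\ge4$ and every $d$, we classify the ensembles whose resolvent has scalar diagonal blocks. Up to a block diagonal unitary they are quaternionic, or belong to one of three explicit families which are real or complex outside one row or at most two entries. For uniformly bounded blocks and even $d$, we show that at each fixed non-real point the non-scalar part has root mean square at least $cD^3/\sqrt n-C/n$. Here $D$ is the distance to the real, complex and quaternion ensembles, and $c,C$ do not depend on $d$. The order $n^{-1/2}$ and the exponent $3$ are both optimal.
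\end{abstract}
\maketitle

\section{introduction and main results}

Let $W_n$ be an $n\times n$ Hermitian matrix whose upper triangular entries are independent and centred, with variance $1/n$. Under a Lindeberg condition its empirical spectral distribution tends to the semicircular law (see \cite{Wigner,BS}). Equivalently, for $z\in\C^+=\{\Im z>0\}$ the normalized trace of $(W_n-z)^{-1}$ tends to the number $s=s(z)$ given by
\begin{equation}\label{eq:s}
s^2+zs+1=0,\qquad |s|<1 .
\end{equation}

Yin, Bai and Hu \cite{YBH} extended this theorem to quaternion entries, with arbitrary dependence among the four coefficients of an entry, and rates of convergence followed in \cite{YB}. In these papers a quaternion is written as a $2\times2$ complex matrix. The main tool \cite[Lemma 2.5]{YBH} implies that the diagonal $2\times 2$ blocks of the resolvent are scalar matrices (``Type-T''), for every $n$ and every realization. The Schur complements are therefore numbers, as in the classical proof. The semicircular law itself holds for much more general blocks (see \cite{AEKN} and the references there). We ask for which blocks the lemma survives, and by how much it fails for the others.

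The classical characterizations of the real, complex and quaternion matrices start from a symmetry group \cite{Dyson}, or from a linear space of matrices closed under inversion, which is then a Jordan algebra \cite{Jensen,JNW}. Neither is available here: the blocks may have unrelated laws, and nothing is assumed about the off-diagonal part of the resolvent. The closest work we know treats particular models. Bakry and Zani \cite{BZ} studied Clifford entries, and Li \cite{Li} discussed when the resolvent of an octonion matrix is again octonionic. The real form of a Hermitian octonion matrix has eightfold eigenvalues for $n=2$, but generically only fourfold ones for $n=3$ (see \cite{DM,Tian,Forrester}). Klep and Vol\v ci\v c \cite{KV} showed that an irreducible Hermitian pencil acquires a simple eigenvalue when suitable matrices are substituted for its variables. We know of no earlier classification for general independent blocks, and of no lower bound that is uniform in the block size.

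We need some notation. For a complex $d\times d$ matrix $a$ put
$$\tau(a)=\tfrac1d\operatorname{tr}a,\qquad \|a\|^2=\tau(a^*a),\qquad a^\circ=a-\tau(a)I .$$
The operator norm is $\|a\|_\op$, and $\|a\|_{L^2}^2=\E\|a\|^2$. Distances refer to $\|\cdot\|$. Spans and linear dependence are always over $\R$, and a block is called \emph{real} if it lies in $\R I$. An \emph{imaginary unit} is a matrix $J$ with $J^*=-J$ and $J^2=-I$. A \emph{number algebra} is one of
$$\R I,\qquad \spn(I,J),\qquad \spn(I,J_1,J_2,J_1J_2),$$
where $J,J_1,J_2$ are imaginary units and $J_1J_2=-J_2J_1$. We call the last two a \emph{complex} and a \emph{quaternion algebra}. A matrix is of \emph{Type-S} if its Hermitian part is scalar.

Throughout, $X=(x_{jk})_{n\times n}$ has complex $d\times d$ blocks with $x_{kj}=x_{jk}^*$, and
$$W=n^{-1/2}X,\qquad R=R(z)=(W-z)^{-1}=(R_{jk})_{n\times n}.$$
We assume:
\begin{itemize}
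\item[(i)] the blocks $x_{jk}$, $j\le k$, are independent and centred;
\item[(ii)] $\E x_{jk}x_{jk}^*=I$ for all $j\ne k$.
\end{itemize}
For quaternions, (ii) is the variance condition of \cite{YBH}. A \emph{gauge change} replaces $x_{jk}$ by $U_jx_{jk}U_k^*$, with non-random unitary matrices $U_1,\dots,U_n$. For $t\in\C^n$ we write $X-t$ for $X-\operatorname{diag}(t_1I,\dots,t_nI)$.

\begin{theorem}\label{th1}
Let $n\ge4$ and $d\ge1$, and assume {\rm(i)} and {\rm(ii)}. The following are equivalent.
\begin{itemize}
\item[(a)] Almost surely, $R_{jj}(z)$ is scalar for all $j$ and all $z\in\C^+$.
\item[(b)] Almost surely, for all $t\in\R^n$, the multiplicity of every eigenvalue of $X-t$ is divisible by $d$.
\item[(c)] Almost surely all $x_{jj}$ and $x_{jk}x_{jk}^*$ are scalar. Moreover, after a gauge change and a relabelling of the indices, one of the following holds almost surely for the blocks with $j<k$.
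\begin{itemize}
\item[(c1)] All blocks lie in a fixed quaternion algebra.
\item[(c2)] The blocks outside the first row are real. The products $x_{1j}x_{1k}^*$ are of Type-S.
\item[(c3)] The blocks other than $x_{12},x_{34}$ are real. The matrices $x_{12}$, $x_{34}$ and $x_{12}x_{34}$ are of Type-S.
\item[(c4)] The blocks other than $x_{12}$ lie in a fixed complex algebra $\spn(I,J)$. The matrices $x_{12}$ and $Jx_{12}$ are of Type-S.
\end{itemize}
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:ex}
The families {\rm(c2)--(c4)} contain the real and complex ensembles, but each is larger. Take anticommuting imaginary units $J=J_1,\dots,J_r$ with $r\ge4$. Let the exceptional blocks be uniform on the unit sphere of $\spn(I,J_1,\dots,J_r)$, and the others on the unit sphere of their algebra. The dimension spanned by the support of a block is gauge invariant. Comparing these dimensions shows that none of the four cases can be omitted.

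The theorem is false for $n=3$. Split fifteen anticommuting Hermitian unitary matrices into three groups of five, and let $x_{12},x_{23},x_{31}$ be uniform on the unit spheres of the three spans, with zero diagonal. Their product is skew-Hermitian, so {\rm(a)} holds by Lemma \ref{lem:cycle} below. But all three supports span five dimensions.
\end{remark}

To measure the failure of the lemma, and the distance from the classical ensembles, define
\begin{gather*}
\delta_n(z)^2=\frac1n\sum_{j=1}^n\E\|R_{jj}(z)^\circ\|^2,\\
D_n^2=\inf_{\A,\,U}\ \frac1{n(n-1)}\sum_{j\ne k}\E\dist(U_jx_{jk}U_k^*,\A)^2 .
\end{gather*}
The infimum is over all number algebras and all gauge changes. Note that $D_n\le1$. We now add the assumption
\begin{itemize}
\item[(iii)] $\|x_{jk}\|_\op\le K$ almost surely, for all $j,k$.
\end{itemize}

\begin{theorem}\label{th2}
Assume {\rm(i)--(iii)}, let $d$ be even, and let $z\in\C^+$. There are $c,C>0$, depending only on $K$ and $z$, such that for all $n\ge2$
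$$c\,\frac{D_n^3}{\sqrt n}-\frac Cn\ \le\ \delta_n(z)\ \le\ \frac C{\sqrt n}.$$
In particular, if $K$ is fixed and $\delta_n(z)=o(n^{-1/2})$ at a single point $z$, then $D_n\to0$, however fast $d$ grows with $n$.
\end{theorem}

\begin{theorem}\label{th3}
The exponent $3$ cannot be lowered. For all sufficiently small $\theta>0$ and all $n\ge7$ there is an ensemble satisfying {\rm(i)--(iii)}, with $d=4$ and $K=1$, such that
$$c\theta\le D_n\le\theta,\qquad \delta_n(z)\le C\theta^3/\sqrt n .$$
Here $c>0$ is absolute and $C$ depends only on $z$.
\end{theorem}

\begin{corollary}\label{cor}
Assume {\rm(i)--(iii)} and $x_{jj}=0$. Let the blocks $x_{jk}$, $j<k$, have a common law which does not depend on $n$, with $d$ arbitrary. If this law is carried by a number algebra, then $\delta_n\equiv0$. Otherwise $\delta_n(z)$ is of exact order $n^{-1/2}$ for every $z\in\C^+$.
\end{corollary}

\begin{remark}
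The second alternative covers the $8\times8$ matrix of left multiplication by a uniform unit octonion. For odd $d$ there is no quaternion algebra, and one applies Theorem \ref{th2} to the blocks $x_{jk}\oplus x_{jk}$, which have the same $\delta_n$. Some additive error in Theorem \ref{th2} is necessary, since the examples in Remark \ref{rem:ex} have $\delta_n=0<D_n$. We do not claim that $C/n$ is its optimal size.
\end{remark}

Section 2 translates the lemma of \cite{YBH} into a condition on cycles. Theorem \ref{th1} is proved in Section 3 and the quantitative results in Section 4. Auxiliary lemmas are collected in Section 5.

\section{The main tool}

Put $\pi(a)=\frac12(a+a^*)^\circ$. This is a real linear orthogonal projection, and $a$ is of Type-S exactly when $\pi(a)=0$. The number $\|\pi(a)\|$ is unchanged by taking adjoints and by unitary conjugation. Every element $a$ of a number algebra is of Type-S and has $\|a\|_\op=\|a\|$.

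Parts (1) and (2) of the next lemma are a form of the doubling argument behind the theorems of Frobenius and Hurwitz. Part (3) is a standard stability statement, in the spirit of Gowers and Hatami \cite{GH}.

\begin{lemma}\label{lem:alg}
{\rm(1)} A non-real unitary matrix of Type-S lies in exactly one complex algebra. If $a,b$ are unitary, $a,b,ab$ are of Type-S, and the skew-Hermitian parts of $a$ and $b$ are linearly independent, then $I,a,b,ab$ is a basis of a quaternion algebra.

{\rm(2)} Let $\A$ be a quaternion algebra with basis $(e_0,\dots,e_3)=(I,J_1,J_2,J_1J_2)$. For every matrix $y$,
$$\dist(y,\A)^2\le\sum_{r=0}^3\|\pi(e_ry)\|^2 .$$
In particular, if all elements of $\A y$ are of Type-S, then $y\in\A$.

{\rm(3)} Let $\alpha$ be skew-Hermitian with $\|\alpha^2+I\|\le\rho$. Then $\|\alpha-J\|\le\rho$ for some imaginary unit $J$. Suppose also that $d$ is even, and that $\beta$ is skew-Hermitian with $\|\beta^2+I\|\le\rho$ and $\|\alpha\beta+\beta\alpha\|\le\rho$. Then there are anticommuting imaginary units with
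$$\|\alpha-J_1\|+\|\beta-J_2\|+\|\alpha\beta-J_1J_2\|\le 33\rho .$$
\end{lemma}

\begin{proof}
(1) Write $a=rI+\alpha$ and $b=r'I+\beta$ with $r,r'\in\R$ and $\alpha,\beta$ skew-Hermitian. Unitarity makes $\alpha^2$ and $\beta^2$ scalar, which gives the first claim. As $ab$ is of Type-S, $\alpha\beta+\beta\alpha$ is scalar too. The Gram--Schmidt process then turns $\alpha,\beta$ into anticommuting imaginary units.

(2) In a suitable orthonormal basis $e_r=\mathbf e_r\otimes I_{d/2}$, where the $\mathbf e_r$ are the usual $2\times2$ quaternion units. Write $y=\sum_r\mathbf e_r\otimes(H_r+S_r)$ with $H_r$ Hermitian and $S_r$ skew-Hermitian. The claim follows from
$$\dist(y,\A)^2=\sum_r\big(\|H_r^\circ\|^2+\|S_r\|^2\big),\qquad \|\pi(e_ry)\|^2=\|H_r^\circ\|^2+\sum_{l\ne r}\|S_l\|^2 .$$

(3) Replace each eigenvalue $i\lambda$ of $\alpha$ by a nearest point of $\{i,-i\}$ to get $J$, and get $J'$ from $\beta$ in the same way. Both $\big||\lambda|-1\big|$ and its square are at most $|\lambda^2-1|$. Hence $\|\alpha-J\|\le\rho$ and $\|(\alpha-J)^2\|\le\rho$, and likewise for $\beta$. H\"older's inequality gives $\|(\alpha-J)(\beta-J')\|\le\rho$. So $\|\alpha\beta-JJ'\|\le3\rho$ and $\|JJ'+J'J\|\le7\rho$.

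Split $\C^d$ as in Lemma \ref{lem:jordan}. On an irreducible plane, $J$ and $J'$ are unit pure quaternions at some angle $\phi$, and $JJ'+J'J=-2\cos\phi$. Making $J'$ perpendicular to $J$ moves it by at most $2|\cos\phi|$. On each of the remaining lines $JJ'+J'J=\pm2$. Their number is even, so we pair them and put any anticommuting units on each pair. Altogether $J$ and $J'$ have each moved by at most $7\rho$, and the three errors are at most $8\rho$, $8\rho$ and $17\rho$.
\end{proof}

\begin{definition}
For a walk $\gamma=j_0j_1\cdots j_\ell$ of length $\ell$, its \emph{product} is $x_\gamma=x_{j_0j_1}\cdots x_{j_{\ell-1}j_\ell}$. The walk is a \emph{path} if its vertices are distinct. It is a \emph{cycle} if $\ell\ge2$, $j_\ell=j_0$ and there is no other repetition. We say that $X$ satisfies the \emph{cycle condition} if all $x_{jj}$ are scalar and the product along every cycle is of Type-S.
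\end{definition}

For $\ell=2$ the condition says that each block is a multiple of a unitary matrix. The first half of the next proof uses the self-avoiding expansion of Feenberg \cite{Feenberg}.

\begin{lemma}\label{lem:cycle}
{\rm(1)} If $X$ satisfies the cycle condition and $X-t$ is invertible, $t\in\C^n$, then $(X-t)^{-1}$ has scalar diagonal blocks.

{\rm(2)} Under {\rm(i)} and {\rm(ii)}, statement {\rm(a)} of Theorem \ref{th1} implies that the cycle condition holds almost surely.
\end{lemma}

\begin{proof}
(1) We use induction on $n$. The claim is a rational identity in $t$, so we may assume that $t$ is real and $X-t$ is positive definite. For $S\subset\{1,\dots,n\}$ let $G^S$ be the inverse of the principal submatrix of $X-t$ on $S$. If $S$ is a proper subset, the blocks $G^S_{jj}$ are real by induction. Iterating (\ref{eq:off}) shows that $G^S_{jk}$ is then a real linear combination of products along paths from $j$ to $k$ in $S$. By (\ref{eq:schur}), the inverse of the $i$-th diagonal block of $(X-t)^{-1}$ is a real linear combination of $I$ and of products along cycles. It is of Type-S and Hermitian, hence scalar.

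(2) Expanding at $z=\infty$ shows that $(X^\ell)_{jj}$ is scalar for all $\ell$. For $\ell=1$ this is the claim about $x_{jj}$. For $\ell=2$ it gives $\sum_{k\ne j}\pi(x_{jk}x_{kj})=0$. The terms are independent, and centred by (ii), so each vanishes.

Let $\ell\ge3$, and suppose that all shorter cycles have products of Type-S. Part (1) applies to the principal submatrix $X_S$ whenever $|S|<\ell$, so $(X_S^\ell)_{jj}$ is scalar for $j\in S$. By inclusion and exclusion, the closed walks of length $\ell$ from $j$ which visit fewer than $\ell$ vertices have a scalar total product. The other closed walks are the cycles of length $\ell$ from $j$. Thus $\sum_\gamma\pi(x_\gamma)=0$, summed over these cycles. Take the conditional expectation given the blocks on one of them, $\gamma$. Only $\gamma$ and its reverse survive, and we get $2\pi(x_\gamma)=0$.
\end{proof}

\section{Proof of Theorem \ref{th1}}

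\subsection{Reduction to the complete graph}
By Lemma \ref{lem:cycle}, (a) is equivalent to the almost sure cycle condition. Under this condition, successive Schur complements express $\det(X-t-z)$ as the $d$-th power of a rational function of $z$. This gives (b).

Conversely, assume (b) and fix $j$. Let $\lambda$ be real and outside the spectrum of $X$ with its $j$-th block row and column removed. Take $t_k=\lambda$ for $k\ne j$, and choose $t_j$ so that the Schur complement at $j$ is singular. Its kernel has the same dimension as that of $X-t$, so the complement is zero. Hence the Schur complement of $X-\lambda$ at $j$ is scalar for all but finitely many real $\lambda$, and (a) follows.

In each case of (c) the cycle condition is immediate. Indeed, the blocks are multiples of unitary matrices, so the starting point of a cycle does not matter, and a cycle meets the first row in at most two blocks.

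It remains to derive (c) from the cycle condition. For $j\ne k$, call $x/\|x\|$ a \emph{value} of the edge $jk$ if $x$ is a nonzero point of the support of $x_{jk}$. Every edge has a value, and values are unitary. By independence and continuity, any choice of values along a cycle of length at least $3$ has a product of Type-S.

An edge is \emph{real} if all its values are real. A \emph{sample} on a subgraph of $K_n$ is a choice of one value for each of its edges. A sample is \emph{real} (\emph{complex}) if some gauge change puts it in $\R I$ (in one complex algebra). Real samples count as complex. We shall use two observations.

\smallskip
\noindent{\bf(P)} \emph{Let $p\ne q$, let $T$ be a set of other vertices, and let $\A$ be a number algebra. Suppose that the paths $pjq$ and $pjkq$ with $j,k\in T$ have all their products in $\A$. Change the gauge on $T$ so that $I$ is a value of each edge $pj$. Then all values of the edges $pj$, $jq$, $jk$ lie in $\A$.}

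One checks this for $jq$, then for $pj$, and then for $jk$.

\smallskip
\noindent{\bf(G)} \emph{Consider a complex sample and a connected spanning subgraph $\Gamma$. If the values on $\Gamma$ are real, then all values of the sample lie in one complex algebra, in the present gauge. If the values on $\Gamma$ lie in a complex algebra $\mathcal C$ and form a non-real sample, then all values lie in $\mathcal C$.}

Indeed, the products along closed walks from a fixed vertex lie in one complex algebra. In the second case it contains a non-real element of $\mathcal C$, so it equals $\mathcal C$. Every value is obtained from such a product by multiplying with the products along two paths in $\Gamma$.

\smallskip
Call the ensemble \emph{exceptional} if, after a gauge change and relabelling, the first sentence of (c2), (c3) or (c4) holds. An exceptional ensemble satisfies (c). For (c2) and (c3) the second sentence follows from the cycles of length $3$ and $4$. For (c4), consider the products along the paths of length at least $2$ from $2$ to $1$. If they span the complex algebra, we get the second sentence of (c4). Otherwise they span a line, which a gauge change at $2$ turns into $\R I$. Then (P) puts us in case (c2).

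So we must prove that an ensemble which is not exceptional satisfies (c1).

\subsection{The classification}
A \emph{diamond} is a copy of $K_4$ with one edge removed. The argument rests on the four paths in a diamond which join the ends of the missing edge. If the diamond is not complex, their products span a quaternion algebra, and Lemma \ref{lem:alg}(2) forces any path that closes all four of them into that algebra.

\smallskip
{\bf Step 1}: \emph{Let $e$ be an edge. A non-complex sample on $K_n-e$ contains a non-complex diamond.}

Suppose that all its diamonds are complex. Take a vertex $o$ not on $e$, and make the sample equal to $I$ on the edges at $o$. By the triangles through $o$, all values of the sample are of Type-S. Two adjacent edges $jk,kl$ avoiding $o$ form a diamond with $oj,ok,ol$. By (G), their skew-Hermitian parts are linearly dependent.

Suppose that two disjoint edges have independent skew-Hermitian parts. At least three edges of $K_n-e$ join them. The skew-Hermitian part on each of these is a multiple of both, hence zero. Three of them, together with the two disjoint edges, form a diamond which is not complex by (G). This is a contradiction. So all skew-Hermitian parts lie on one line, and the sample is complex.

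\smallskip
{\bf Step 2}: \emph{If, for some edge $e$, every sample on $K_n-e$ is complex, then the ensemble is exceptional.}

First let $n=4$ and $e=12$. Consider the three sets of products along $34$, $314$ and $324$. They have no linearly independent transversal. By Lemma \ref{lem:rado}, either two of them together span a line, or all three together span a plane. In the first case, make the line $\R I$ by a gauge change at $4$. By (P), a triangle or the quadrilateral $31423$ becomes real, and we have (c2) or (c3). If the first case does not occur, the plane is spanned by two elements of different sets. Make one of them $I$. The other is then of Type-S, so the plane is a complex algebra. Now (P), used with $T=\{1\}$ and with $T=\{2\}$, gives the first sentence of (c4).

Now let $n\ge5$. Suppose that some sample on $K_n-e$ remains non-real after the deletion of any one edge. Put it in a complex algebra $\mathcal C$. Changing one value at a time and using (G), we find that all values off $e$ lie in $\mathcal C$, as required.

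Otherwise there are an edge $f\ne e$ and a gauge in which every edge except $e,f$ has at least one real value. Let $v$ be an end of $e$, chosen on $f$ if possible. If all edges avoiding $v$ are real, we have (c2). So let $h$ be a non-real edge avoiding $v$. If all edges except $e,h$ are real, we have (c2) or (c3). If not, let $g\ne e,h$ be any non-real edge. The edges $e,f,g,h$ have no common vertex, so their removal leaves $K_n$ connected. By (G), every non-real value of $g$ lies in the same complex algebra as every non-real value of $h$. Hence all values off $e$ lie in one complex algebra.

\smallskip
From now on the ensemble is not exceptional. By Steps 1 and 2, there is a non-complex sample $\Delta$ on a diamond.

\smallskip
{\bf Step 3}: \emph{In a suitable gauge, one quaternion algebra $\A$ contains $\Delta$ and all values of all edges outside $\Delta$.}

Let the vertices of $\Delta$ be $1,2,3,4$, with $12$ missing, and put $T=\{5,\dots,n\}$. Make $\Delta$ equal to $I$ on $41,42,43$, and let $a,b$ be its values on $31,32$. Then $a$, $b$ and $a^*b$ are of Type-S. The skew-Hermitian parts $\alpha,\beta$ of $a,b$ are independent, because $\Delta$ is not complex. The paths
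$$142,\quad 1342,\quad 1432,\quad 132$$
have products $I,\ a^*,\ b,\ a^*b$. By Lemma \ref{lem:alg}(1) these span a quaternion algebra $\A$. By Lemma \ref{lem:alg}(2), every path from $2$ to $1$ avoiding $3,4$ has its products in $\A$. Call a value \emph{good} if it lies in $\A$. By (P), we may assume that the edges avoiding $3,4$ have only good values.

Call an edge \emph{full} if the products of good values along the other paths between its ends span $\A$. By Lemma \ref{lem:alg}(2), a full edge has only good values. It remains to show that $3j$ and $4j$ are full for $j\in T$. The roles of $3$ and $4$ are exchanged by a gauge change with $U_k\in\A$, so it suffices to treat $3j$.

Suppose that $3j$ is not full. Let $M=\spn(I,\alpha,\beta)$, a hyperplane in $\A$. For unitary $g,h\in\A$ we have $Mg=Mh$ only if $g=\pm h$, as one sees from the normal vectors. Inside $\Delta$, the products along the paths
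\begin{equation}\label{eq:M}
\begin{split}
&\text{from $3$ to any one of $1,2,4$ span $M$},\\
&\text{from $4$ to $1$ span $Ma$, and from $4$ to $2$ span $Mb$}.
\end{split}
\end{equation}
Consider the paths from $1$ or $2$ to $j$ whose later vertices are all in $T$. By (\ref{eq:M}), their products agree up to sign, since otherwise $3j$ would be full. Change the gauge on $T$, within $\A$, so that $I$ is a value of each edge $1k$, $k\in T$. Then all these products are real. It follows that all edges inside $T$, and all edges between $\{1,2\}$ and $T$, are real. Moreover,
\begin{equation}\label{eq:inM}
\text{every good path from $3$ to $j$ of length at least $2$ has its product in $M$.}
\end{equation}

For $k\in T$ the edge $4k$ is full, because $Ma+Mb=\A$. If $y$ is one of its values, then $My\subset M$ by (\ref{eq:M}) and (\ref{eq:inM}). So $4k$ is real.

The edge $12$ is full. So is $41$, since the paths $4j1$, $431$, $432j1$, $4231$ have products $\pm I$, $a$, $\pm b$, $b^*a$. By symmetry $42$ is full as well. For a value $y$ of $12$, apply (\ref{eq:inM}) to $3412j$, $312j$, $321j$. This gives $y,\,ay,\,by^*\in M$. For a value $y$ of $41$, apply it to $341j$, $314j$, $3241j$. This gives $y,\,ay^*,\,by\in M$. In both cases the skew-Hermitian part $\omega$ of $y$ lies in $\spn(\alpha,\beta)$, and the vector products $\alpha\times\omega$ and $\beta\times\omega$ lie in $M$. They are also perpendicular to $M$, so they vanish and $\omega=0$. The edge $42$ is treated like $41$.

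Thus all edges avoiding $3$ are real, and the ensemble is exceptional. This contradiction completes Step 3.

\smallskip
{\bf Step 4}: \emph{All values are good.}

Every edge now has a good value. Call an edge \emph{bad} if it also has a value outside $\A$. We claim that
\begin{equation}\label{eq:bad}
\text{if $e$ is bad, then every good sample on $K_n-e$ is complex.}
\end{equation}
Otherwise Step 1 gives a good non-complex diamond $\Delta'$ not containing $e$. Run Step 3 with $\Delta'$. Since every edge has a good value, all the gauge changes can be taken in $\A$, and the resulting algebra is $\A$ itself. So $e$ is not bad. This proves (\ref{eq:bad}).

If there is exactly one bad edge, then (\ref{eq:bad}) and Step 2 show that the ensemble is exceptional. Suppose that $e$ and $f$ are two bad edges. Extend $\Delta$ to a good sample $Y$ on $K_n$. Both $Y-e$ and $Y-f$ are complex, while $Y$ is not. By (G), $Y-e-f$ is real. Make its values real by a gauge change within $\A$. The values of $Y$ on $e$ and $f$ then have independent skew-Hermitian parts.

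Let $g$ be any other edge such that $K_n-e-f-g$ is connected. By (G) the sample $Y-g$ is not complex, so $g$ is not bad. Insert any value of $g$ into $Y-e$ and into $Y-f$. By (\ref{eq:bad}) and (G), its skew-Hermitian part is a multiple of those on $f$ and on $e$. Hence $g$ is real. The connectivity assumption fails only if $n=4$ and $e,f,g$ have a common vertex. So we are in case (c2) if $e$ and $f$ meet, and in case (c3) if they do not. Again the ensemble is exceptional.

Therefore no edge is bad, and (c1) holds. \qed

\section{Proof of the quantitative results}

For $2\le\ell\le n$, let $\ep_\ell^2$ be the average of $\E\|\pi(x_\gamma)\|^2$ over all cycles $\gamma$ of length $\ell$. We compare $\delta_n$ with $\ep_2,\dots,\ep_7$, and then these numbers with $D_n$. The constants $c,C$ may change from line to line. They never depend on $n$ or $d$.

\subsection{From the resolvent to short cycles}
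Expansions in paths without backtracking are standard (see \cite{FS}). For scalar Wigner matrices, the fluctuations of $R_{jj}$ at order $n^{-1/2}$ are described in \cite{PRS}. We need a version that is uniform in $d$.

\begin{lemma}\label{lem:res}
Assume {\rm(i)--(iii)} and $n\ge7$. With constants depending only on $K$ and $z$,
$$\frac c{\sqrt n}\sum_{\ell=2}^7\ep_\ell-\frac Cn\le\delta_n(z)\le\frac C{\sqrt n}.$$
\end{lemma}

\begin{proof}
{\bf Step 1}: \emph{An approximate inverse.} Let $S$ be a set of $n$ or $n-1$ indices. Let $W_S$ be the principal submatrix of $W$ on $S$, and $R^S=(W_S-z)^{-1}$. Define $(A_\ell)_{jk}=n^{-\ell/2}\sum x_\gamma$, summed over the paths of length $\ell$ from $j$ to $k$ in $S$. Thus $A_0$ is the identity, and we put $A_{-1}=0$. For a random block matrix $B$, write $\|B\|_k^2=\sum_j\E\|B_{jk}\|^2$. We claim that
\begin{equation}\label{eq:rec}
W_SA_\ell=A_{\ell+1}+A_{\ell-1}+E_\ell,\qquad \|E_\ell\|_k\le C(\ell+1)n^{-1/2}.
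\end{equation}

By (ii), a product of blocks on distinct edges has $L^2$ norm $1$. Products of independent centred factors on different sets of edges are orthogonal. The block $(W_SA_\ell)_{jk}$ is a sum over paths $\gamma=j_0\cdots j_\ell$ with $j_\ell=k$, preceded by a step from $j$. There are at most $n^\ell$ such paths. The terms with $j\notin\gamma$ give $A_{\ell+1}$. We sort the other terms by the position $r$ with $j=j_r$.
\begin{itemize}
\item For $r=0$ the first factor is $n^{-1/2}x_{jj}$. These terms have squared norm at most $K^2/n$ in $\|\cdot\|_k$.
\item For each $r\ge2$ the walk uses $\ell+1$ distinct edges, and each edge set occurs at most twice. The squared norm is at most $2/n$.
\item For $r=1$ we get the paths $\gamma'$ of length $\ell-1$ from $j$ to $k$, multiplied on the left by
$$\frac1n\sum_{i\in S\setminus\gamma'}x_{ji}x_{ij}=I-\frac{n-|S|+\ell}nI+\frac1n\sum_{i\in S\setminus\gamma'}(x_{ji}x_{ij}-I).$$
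The first term gives $A_{\ell-1}$, and the second has norm at most $(\ell+1)/n$. The third gives an orthogonal sum with squared norm at most $K^4/n$.
\end{itemize}
This proves (\ref{eq:rec}).

Put $N^S=s\sum_{\ell\ge0}(-s)^\ell A_\ell$. By (\ref{eq:s}) and (\ref{eq:rec}),
$$(W_S-z)N^S=A_0+s\sum_{\ell\ge0}(-s)^\ell E_\ell .$$
Since $|s|<1$ and $\|R^S\|_\op\le1/\Im z$, we obtain
\begin{equation}\label{eq:approx}
\|R^S-N^S\|_k^2\le C/n\qquad(k\in S).
\end{equation}
As $N^S_{kk}=sI$, the upper bound on $\delta_n$ follows.

\smallskip
{\bf Step 2}: \emph{The lower bound.} Fix $i$, and let $S$ be the set of the other indices. By (\ref{eq:schur}),
$$-R_{ii}^{-1}=zI-\frac{x_{ii}}{\sqrt n}+\frac1n\sum_{j,k\in S}x_{ij}R^S_{jk}x_{ki},$$
so $\|R_{ii}^{-1}\|_\op\le|z|+K+K^2/\Im z$. For every matrix $a$ we have $2\|a^\circ\|^2=\int\|uau^*-a\|^2du$, with Haar measure on the unitary group. Hence $\|(a^{-1})^\circ\|\le\|a^{-1}\|_\op^2\|a^\circ\|$ for invertible $a$, and $\|R_{ii}^\circ\|\ge c\|(R_{ii}^{-1})^\circ\|$.

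Subtract from $-R_{ii}^{-1}$ its conditional expectation given $W_S$. This does not increase the $L^2$ norm of the traceless part. Then replace $R^S$ by $N^S$. Given $W_S$, the centred terms with different sets $\{j,k\}$ are orthogonal. So by (\ref{eq:approx}) the squared $L^2$ error of this replacement is at most
$$Cn^{-2}\sum_{j,k}\E\|R^S_{jk}-N^S_{jk}\|^2\le Cn^{-2}.$$
The traceless part of the resulting matrix is
$$-\frac{x_{ii}^\circ}{\sqrt n}+\frac sn\sum_{j\in S}\pi(x_{ij}x_{ji})+2s\sum_{\ell\ge3}(-s)^{\ell-2}n^{-\ell/2}\sum_\gamma\pi(x_\gamma).$$
Here $\gamma$ runs over the cycles of length $\ell$ from $i$, with one orientation of each. All terms are orthogonal in $L^2$. For $\ell\le7$ there are at least $cn^{\ell-1}$ cycles of length $\ell$ from $i$. Thus the squared norm, averaged over $i$, is at least $cn^{-1}\sum_{\ell=2}^7\ep_\ell^2$.
\end{proof}

\subsection{From short cycles to a number algebra}
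We now make the diamond argument quantitative. Fixing a gauge through a typical vertex is the cone argument used in testing for coverings (see \cite{DinurM}).

\begin{lemma}\label{lem:stab}
Assume {\rm(i)--(iii)}, and let $d$ be even and $n\ge7$. Put $\ep=n^{-1/2}+\sum_{\ell=2}^7\ep_\ell$. Then $D_n^3\le C\ep$, where $C$ depends only on $K$.
\end{lemma}

\begin{proof}
{\bf Step 1}: \emph{Random test graphs.} We use small auxiliary graphs whose vertices carry independent uniform labels in $\{1,\dots,n\}$. Given the labels, the edges carry independent matrices. An \emph{ordinary} edge with labels $j,k$ carries a copy of $x_{jk}$. A \emph{unitary} edge carries $u_{jk}$, a unitary polar factor of a copy of $x_{jk}$ conditioned on $\|x_{jk}\|\ge1/2$. If the two labels coincide, the edge carries $I$. Reversing an edge gives the adjoint.

By (ii) and (iii), the conditioning event has probability at least $3/(4K^2)$. On this event
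$$\big\|u-x/\|x\|\big\|\le\|\pi(x^*x)\|/\|x\|^2\le4\|\pi(x^*x)\| .$$
Among seven labels, two coincide with probability at most $21/n$. So for any cycle with between three and seven edges, of either kind,
\begin{equation}\label{eq:test}
\|\pi(\text{product along the cycle})\|_{L^2}\le C\ep .
\end{equation}

A \emph{probe} from $p$ to $q$ is a random path through new vertices, with product
$$w=u_{pk}u_{kq}\qquad\text{or}\qquad w=u_{pj}x_{jk}u_{kq},$$
each with probability $1/2$. We claim that there is a number $\eta=cD_n\le1$ such that
\begin{equation}\label{eq:far}
\|\dist(gwh,\A)\|_{L^2}\ge2\eta
\end{equation}
for all fixed labels of $p$ and $q$, all unitary $g,h$, and all number algebras $\A$. To see this, draw $u_{pj}$ and $u_{jq}$ for every index $j$, independently of each other and of $X$. Put $U_j=gu_{pj}$. Then
$$U_jx_{jk}U_k^*=ab^*,\qquad a=gu_{pj}x_{jk}u_{kq}h,\qquad b=gu_{pk}u_{kq}h .$$
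The projection of $a$ onto $\A$ has operator norm at most $K$, and $b$ is unitary. Hence $\dist(ab^*,\A)\le\dist(a,\A)+K\dist(b,\A)$. Every realization of $(U_j)$ is admissible in the definition of $D_n$. Squaring and averaging gives (\ref{eq:far}).

We may assume that $\ep\le c_0\eta^2$ for a small $c_0=c_0(K)$, since otherwise the lemma already holds.

\smallskip
{\bf Step 2}: \emph{A random diamond.} Join $p$ to $q$ by a unitary edge $u_0$ and by two probes $w_1,w_2$. Let $k_i$ be the last interior vertex of the $i$-th probe, and let $u_i$ be the matrix on its last edge $k_iq$. Add a third probe $w_3$ from $k_2$ to $k_1$, and put
$$y_1=w_1u_0^*,\qquad y_2=w_2u_0^*,\qquad y_3=u_0u_2^*w_3u_1u_0^* .$$
The graph is a subdivision of $K_4$, and its seven cycles have at most seven edges each. Up to unitary conjugation, their products are
$$y_1,\quad y_2,\quad y_1^*y_2,\quad y_3,\quad y_1^*y_3,\quad y_2y_3,\quad y_1^*y_2y_3 .$$
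So (\ref{eq:test}) applies to these matrices. The same bound holds for $y_1^*y_1$ and $y_2^*y_2$, by the definition of $\ep_2$. Fix the labels of $p,q$ and the matrix $u_0$ so that all nine bounds hold conditionally, with a larger $C$. The first two probes are now independent and identically distributed.

For $i=1,2$ write $y_i=r_iI+\alpha_i+\pi(y_i)$, with $r_i\in\R$ and $\alpha_i$ skew-Hermitian. Put
$$F=\|\pi(\alpha_1\alpha_2)\|+\sum_{b\in\{I,\alpha_1,\alpha_2,\alpha_1\alpha_2\}}\|\pi(by_3)\| .$$
All these matrices have operator norm at most $C$. Expanding the products and using (\ref{eq:far}), we get, for $i=1,2$ and every number algebra $\A$,
\begin{equation}\label{eq:F}
\|F\|_{L^2}\le C\ep,\qquad\|\pi(\alpha_i^2)\|_{L^2}\le C\ep,\qquad\|\dist(\alpha_i,\A)\|_{L^2}\ge\eta .
\end{equation}
In particular $\sigma:=\|\alpha_1\|_{L^2}=\|\alpha_2\|_{L^2}\ge\eta$.

\smallskip
{\bf Step 3}: \emph{Choice of the first two probes.} Let $t_1=\|\alpha_1\|$, and let $F_1$ be the conditional $L^2$ norm of $F$ given the first probe. By Lemma \ref{lem:select} we can fix this probe so that
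$$t_1\ge\sigma/2,\qquad F_1+\|\pi(\alpha_1^2)\|\le C\ep t_1/\sigma .$$
Put $\alpha=\alpha_1/t_1$. As $\tau(\alpha^2)=-1$, we have
\begin{equation}\label{eq:a}
\|\alpha^2+I\|=\|\pi(\alpha^2)\|\le C\ep/\sigma^2 .
\end{equation}
By Lemma \ref{lem:alg}(3), $\|\alpha-J\|\le C\ep/\sigma^2$ for some imaginary unit $J$.

Let $t_2=\dist(\alpha_2,\R\alpha)$. Then $\dist(\alpha_2,\R J)\le t_2+C\|\alpha_2\|\ep/\sigma^2$. So (\ref{eq:F}) gives $\|t_2\|_{L^2}\ge\eta-C\ep/\sigma\ge\eta/2$. Let $F_2$ be the conditional $L^2$ norm of $F$ given the first two probes. By Lemma \ref{lem:select} we can fix the second probe so that
$$t_2\ge\frac\eta4,\quad \|\alpha_2\|\le\frac{C\sigma t_2}\eta,\quad \|\pi(\alpha_2^2)\|\le\frac{C\ep t_2}\eta,\quad F_2\le\frac{C\ep t_1t_2}{\sigma\eta}.$$
Put $\alpha'=\alpha_2/t_2$. Since $t_1,t_2\le K$, we obtain
\begin{equation}\label{eq:b}
\begin{gathered}
\|\alpha'\|\le\frac{C\sigma}\eta,\qquad\|\pi(\alpha'^2)\|\le\frac{C\ep}{\eta^2},\qquad\|\pi(\alpha\alpha')\|\le\frac{C\ep}{\sigma\eta},\\
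\|\pi(by_3)\|_{L^2}\le\frac{C\ep}{\sigma\eta}\quad\text{for }b\in\{I,\alpha,\alpha',\alpha\alpha'\}.
\end{gathered}
\end{equation}
Only the third probe is still random.

\smallskip
{\bf Step 4}: \emph{Conclusion.} Let $\beta=\alpha'-\kappa\alpha$ be the component of $\alpha'$ orthogonal to $\alpha$. Then $\|\beta\|=1$ and $|\kappa|\le C\sigma/\eta$. Put $\rho=\ep/\eta^2$. We have $\beta^2+I=\pi(\beta^2)$ and $\alpha\beta+\beta\alpha=2\pi(\alpha\beta)$. From (\ref{eq:a}), (\ref{eq:b}) and $\sigma\ge\eta$, it follows that
$$\|\alpha^2+I\|+\|\beta^2+I\|+\|\alpha\beta+\beta\alpha\|\le C\rho .$$
Writing $\alpha\beta=\alpha\alpha'+\kappa I-\kappa(\alpha^2+I)$, we also get $\|\pi(by_3)\|_{L^2}\le C\rho$ for $b\in\{I,\alpha,\beta,\alpha\beta\}$.

By Lemma \ref{lem:alg}(3), these four matrices are within $C\rho$ of the basis $e_0,\dots,e_3$ of a quaternion algebra $\A$. Since $\|y_3\|_\op\le K$, Lemma \ref{lem:alg}(2) gives $\|\dist(y_3,\A)\|_{L^2}\le C\rho$. But $y_3$ is a probe multiplied by two fixed unitary matrices. So (\ref{eq:far}) gives $2\eta\le C\ep/\eta^2$, which is the claim.
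\end{proof}

\subsection{Proofs of Theorem \ref{th2} and Corollary \ref{cor}}
For $n\ge7$, Theorem \ref{th2} follows from Lemmas \ref{lem:res} and \ref{lem:stab}. For $n<7$ it holds after enlarging $C$, because $D_n\le1$ and $\delta_n(z)\le1/\Im z$.

The first assertion of Corollary \ref{cor} follows from Lemma \ref{lem:cycle}(1). Suppose now that the cycles $12\cdots\ell1$, for $2\le\ell\le5$, almost surely have products of Type-S. Then the support of the common law consists of multiples of unitary matrices. Give $x_{\ell-1,\ell}$ and $x_{1\ell}$ the same nonzero value. This shows that any product of at most three points of the support is of Type-S. By parts (1) and (2) of Lemma \ref{lem:alg}, the support lies in a number algebra.

So if the law is not carried by a number algebra, then one of these cycles has $\E\|\pi(x_\gamma)\|^2>0$. The increasing cycles form a proportion $1/\ell!$ of all cycles of length $\ell$. Hence $\ep_\ell$ is bounded below uniformly in $n$, and Lemma \ref{lem:res} completes the proof. \qed

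\subsection{Proof of Theorem \ref{th3}}
For $j<k$, let $\xi_{jk}$ be uniform on $\{\pm1\}$, and let $\omega_{jk}$ be uniform on the six $2\times2$ quaternions $\pm\mathbf e_1,\pm\mathbf e_2,\pm\mathbf e_3$. Take all of them independent. Put $x_{jj}=0$ and
$$q_{jk}=\sqrt{1-\theta^2}\,\xi_{jk}I_2+\theta\omega_{jk},\qquad x_{jk}=q_{jk}\oplus q_{jk}^* .$$
These blocks are centred and unitary. Taking $\A=\R I$ shows that $D_n\le\theta$.

\smallskip
{\bf Step 1}: \emph{The distance.} Take three triangles which share one vertex $p$ and are otherwise disjoint. Let $\alpha_1,\alpha_2,\alpha_3$ be the skew-Hermitian parts of their products from $p$. In operator norm,
$$\alpha_r=\theta\,\big(\nu_r\oplus(-\nu_r)\big)+O(\theta^2),$$
where the $\nu_r$ are independent, centred, pure quaternions with identity covariance in $\R^3$. As $\E\det(\nu_1,\nu_2,\nu_3)^2=6$, we get
$$\|\pi(\alpha_1\alpha_2\alpha_3)\|_{L^2}=\sqrt6\,\theta^3+O(\theta^4).$$

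Now fix any gauge change and any number algebra $\A$. Let $\tilde\alpha_r$ be the projection of $\alpha_r$ onto $U_p^*\A U_p$. Then $\pi(\tilde\alpha_1\tilde\alpha_2\tilde\alpha_3)=0$ and $\|\tilde\alpha_r\|_\op\le C\theta$. Also, $\|\alpha_r-\tilde\alpha_r\|$ is at most the sum of $\dist(U_jx_{jk}U_k^*,\A)$ over the edges of the $r$-th triangle. Average over the choice of the seven vertices and take the infimum. This gives $\sqrt6\,\theta^3+O(\theta^4)\le C\theta^2D_n$. So $D_n\ge c\theta$ for small $\theta$.

\smallskip
{\bf Step 2}: \emph{The resolvent.} After reordering the coordinates, $W=(A+\theta B)\oplus(A-\theta B)$. Here $A$ and $B$ are Hermitian, with upper triangular blocks $\sqrt{(1-\theta^2)/n}\,\xi_{jk}I_2$ and $\omega_{jk}/\sqrt n$. Fix $i$. For $|h|\le1$ put $G=(A+hB-z)^{-1}$ and $f(h)=\tau(G_{ii})$. By Lemma \ref{lem:cycle}(1), $G_{ii}=f(h)I_2$. Hence
$$\|R_{ii}^\circ\|=\tfrac12|f(\theta)-f(-\theta)| .$$
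At $h=0$ all blocks of $G$ are scalar, while those of $B$ are traceless. So $f'(0)=0$, and
$$f(\theta)-f(-\theta)=\frac12\int_{-\theta}^\theta(\theta-|h|)^2f'''(h)\,dh,\qquad f'''=-6\tau\big((GBGBGBG)_{ii}\big).$$
The left side has mean zero, because $(A,B)$ and $(A,-B)$ have the same law. It therefore suffices to prove that $\operatorname{Var}f'''(h)\le C/n$.

Resample $(\xi_{jk},\omega_{jk})$. By telescoping and the resolvent identity, $f'''$ changes by a sum of seven terms $\tau((PV\widetilde Q)_{ii})$. Here $V$ is supported on the blocks $jk$ and $kj$, with $\|V\|_\op\le Cn^{-1/2}$. The matrix $P$ is a product of factors $G,B$ before resampling, and $\widetilde Q$ is such a product after resampling. Let $Q$ be the latter product before resampling, and put $L=(1+\|B\|_\op)^3$. Then $P$ and $Q$ do not depend on $j,k$, their operator norms are at most $CL$, and $\|\widetilde Q-Q\|_\op\le CLn^{-1/2}$. So for each of the seven terms, the sum of its squared moduli over $j<k$ is at most
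$$\frac Cn\sum_{j,k}\|P_{ij}\|^2\Big(\|Q_{ki}\|^2+\frac{L^2}n\Big)\le\frac{CL^4}n .$$
Lemmas \ref{lem:ES} and \ref{lem:norm} now give the variance bound. \qed

\section{Appendix}
The first five lemmas are standard. The last is proved here.

\begin{lemma}[Block inversion; see Appendix A.1 in \cite{BS}]
Let $Y$ be an invertible block matrix with inverse $G$. Suppose that $Y$ with its $j$-th block row and column removed has an inverse $G^{(j)}$. Then
\begin{align}
G_{jj}^{-1}&=Y_{jj}-\sum_{k,l\ne j}Y_{jk}G^{(j)}_{kl}Y_{lj},\label{eq:schur}\\
G_{jk}&=-G_{jj}\sum_{l\ne j}Y_{jl}G^{(j)}_{lk}\qquad(k\ne j).\label{eq:off}
\end{align}
\end{lemma}

\begin{lemma}[Rado \cite{Rado}]\label{lem:rado}
Finitely many subsets of a finite-dimensional vector space have a linearly independent transversal if and only if, for each $k$, the union of any $k$ of them spans at least $k$ dimensions.
\end{lemma}

\begin{lemma}[Jordan's lemma; see \cite{Halmos}]\label{lem:jordan}
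For any two orthogonal projections on $\C^d$, and hence for any two imaginary units, $\C^d$ is an orthogonal sum of common invariant subspaces of dimension at most two.
\end{lemma}

\begin{lemma}[Efron--Stein; Theorem 3.1 in \cite{BLM}]\label{lem:ES}
Let $Z$ be a square integrable function of independent variables, and let $Z_l$ be obtained by resampling the $l$-th variable. Then $\operatorname{Var}Z\le\frac12\sum_l\E|Z-Z_l|^2$.
\end{lemma}

\begin{lemma}[See Section 4.4 in \cite{Vershynin}]\label{lem:norm}
If a real $n\times n$ matrix $Y$ has independent centred entries bounded by $1$, then $\E\|Y\|_\op^p\le C_pn^{p/2}$ for all $p\ge1$.
\end{lemma}

In Section 4.4 this is applied to the upper triangular parts of the three real components of $\sqrt nB$.

\begin{lemma}\label{lem:select}
Let $t,f_1,\dots,f_r$ be nonnegative random variables with $\E t^2\ge\sigma^2$ and $\E f_i^2\le\phi_i^2$, where $\sigma,\phi_i>0$. Then with positive probability $t\ge\sigma/2$ and $f_i\le\sqrt{2r}\,\phi_it/\sigma$ for all $i$.
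\end{lemma}

\begin{proof}
Otherwise $t^2\le\sigma^2/4+(\sigma^2/2r)\sum_if_i^2/\phi_i^2$ almost surely, and then $\E t^2\le3\sigma^2/4$.
\end{proof}

\end{document}
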